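\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Span}[1]{\mathrm{span}\{#1\}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Lie}{\mathrm{L}}
\newcommand{\C}[1]{\mathcal{C}(#1)}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\title{\bf A Short Proof of the Finite Test for the Linearizability of Two-Input Systems by a Two-Dimensional Endogenous Dynamic Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gst\"ottner, Kolar and Sch\"oberl gave a finite test which decides, locally and at generic points, whether a smooth system with two non-redundant inputs can be linearized by an endogenous dynamic feedback of dimension at most two, and which produces flat outputs if it can. We give a short, self-contained proof that the test is correct. The proof counts derivatives of a flat output and uses only the chain rule, the inverse function theorem and the Frobenius theorem.
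\end{abstract}

\section{INTRODUCTION}

A control system $\dot x=f(x,u)$ is flat in the sense of Fliess, L\'evine, Martin and Rouchon \cite{FLMR95,FLMR99} if its state and input can be expressed by the time derivatives of differentially independent functions $y=\varphi(x,u,\dot u,\ldots)$, called a flat output. The flat systems are those which an endogenous dynamic feedback can make static feedback linearizable. Let $d$ be the least dimension of such a feedback. The case $d=0$ is classical \cite{JR80}. For control affine systems with two inputs, Nicolau and Respondek characterized linearizability by a one-fold prolongation \cite{NR16a} and, under an additional assumption, by a two-fold prolongation \cite{NR16b}. Gst\"ottner, Kolar and Sch\"oberl \cite{GKS20} then found a finite test for $d\le2$ which applies to general two-input systems at generic points. In \cite{GKS21} they turned it into conditions on a sequence of distributions, with a separate proof organized along a tree of cases. More recently, Nicolau, Respondek and Li \cite{NRL25} gave constructive sufficient conditions for linearizability by successive prolongations, and Hartl, Gst\"ottner and Sch\"oberl \cite{HGS26} studied prolongations of systems with more inputs.

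This contribution gives a simpler proof of the main result of \cite{GKS20}, under the same assumptions. The original proof starts from a lemma, stated there without proof, that a system with $d\le2$ has a flat output depending on $x$ and $u$ only. It then invokes the theorem of \cite{GKS19} on linearization by prolongations. Next it computes the linearizability distributions of the prolonged systems, separately for $d=1$ and $d=2$, and carries their involutivity over to other choices of the input. None of this is needed here. A three-step count (Lemma~\ref{lem:count}) shows that a certain derivative of a minimal flat output is an input. Differentiating the system equations with respect to the flat output then shows that the test finds this input, up to a change which does not matter. In particular, no linearizability distribution of a prolonged system is computed.

The test, the substance of Lemmas~\ref{lem:rep}--\ref{lem:case3}, and the idea of lowering $d$ by one with each prolongation are due to \cite{GKS20}. For flat outputs already known to depend on $x$ and $u$ only, the conclusion of Lemma~\ref{lem:count} was obtained in \cite{GKS19} from a sequence of codistributions. Its consequence, Theorem~\ref{thm:prol}, is stated in \cite{GKS20} and also proven in an appendix of \cite{GKS21}. We have not compared our argument with that appendix and claim no priority for this step. Lemma~\ref{lem:ruled} is the ruled manifold argument of Rouchon \cite{Rou94} and Sluis \cite{Slu93}, and Lemma~\ref{lem:case1} is a variant of the single-input theorem of \cite{CLM89}. Bracket conditions of the kind derived for Lemma~\ref{lem:case2} go back to \cite{NR16a,NR16b}. What we add is the direct route to these results. All of them are proven below.

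\section{NOTATION}

Subscripts on $u$ and $y^j$ denote time derivatives, with $u_0=u$. A function is a smooth function of finitely many of the variables $x,u,u_1,\ldots$, and $\dot h$ is the time derivative of $h$ along the system. We write $\Lie_v$ for the Lie derivative along a vector field $v$ and sum over repeated indices of $\alpha$ and $u$. For a distribution $D$, we set $D^{(1)}=D+[D,D]$, denote the involutive closure by $\overline D$, and let $\C{D}$ consist of the vector fields $c\in D$ with $[c,D]\subset D$. For $R=(r_1,r_2)$ we put $\#R=r_1+r_2$, and $y_{[R-k]}$ is the possibly empty list of all $y^j_i$ with $j=1,2$ and $0\le i\le r_j-k$.

\section{PRELIMINARIES}

We consider smooth systems
\begin{equation}\label{eq:sys}
\dot x=f(x,u),\qquad \dim x=n,\qquad \dim u=\rank\partial_uf=2 .
\end{equation}
As in \cite{GKS20}, all statements are local and concern generic points. Thus each of the finitely many ranks occurring in an argument is taken to be constant, and a function depends on a variable if the corresponding partial derivative is nonzero.

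A \emph{flat output} is a pair of functions $y=(y^1,y^2)$ whose derivatives $y^j_k$, $k\ge0$, are functionally independent, and such that $x$ and $u$ are functions of finitely many of them. We then have two coordinate systems, $(x,u,u_1,\ldots)$ and $(y,y_1,\ldots)$, and $\partial_{y^j_k}$ refers to the second. By the rank condition, $u$ is a function of $(x,\dot x)$. Hence $x$ depends on some derivative of each $y^j$, for otherwise $y^j$ would be a function of the derivatives of the other component. Let $y^j_{r_j-1}$ be the highest such derivative. Then $r_j\ge1$ and
\begin{equation}\label{eq:param}
x=F_x(y_{[R-1]}),\qquad u=F_u(y_{[R]}),
\end{equation}
where $F_u$ depends on $y^j_{r_j}$ because $\dot x$ does. The \emph{difference} of $y$ is $d(y)=\#R-n$. It is nonnegative since the components of $x$ are independent. Note that
\begin{equation}\label{eq:number}
y_{[R-k]}\text{ has at least }n+d(y)+2-2k\text{ entries, with equality for }k=1,2 .
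\end{equation}
The difference $d$ of the system is the minimum of $d(y)$ over all flat outputs, or $\infty$ if there are none. A flat output attaining it is called \emph{minimal}.

A pair $y$ is a \emph{linearizing output} if $y_{[K-1]}$ is a system of state coordinates for some $K=(k_1,k_2)$ with $k_j\ge1$. By the rank condition, $(y^1_{k_1},y^2_{k_2})$ can then be taken as the input, which turns \eqref{eq:sys} into two chains of integrators. So the linearizing outputs are the flat outputs with $d(y)=0$, and static feedback linearizability means $d=0$. This property can be checked by the conditions of \cite{JR80}, which our proofs do not use. For $n=2$, the state itself is a linearizing output.

A feedback $\dot z=\beta(x,z,v)$, $u=\gamma(x,z,v)$ with a new input $v=(v^1,v^2)$ has dimension $\dim z$. It is \emph{endogenous} if $z$ and $v$ can be expressed by $x,u,u_1,\ldots$, so that $(x,z,v,\dot v,\ldots)$ is merely another coordinate system. An example is the \emph{prolongation} of an input $\bar u^1$. Here one applies an input transformation $\bar u=\Phi(x,u)$, takes $(x,\bar u^1)$ as the new state, and takes $(\bar u^1_1,\bar u^2)$ as the new input.

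An input transformation may bring \eqref{eq:sys} into affine input (AI) form or partial affine input (PAI) form,
\begin{align}
\dot x&=a(x)+b_1(x)u^1+b_2(x)u^2,\label{eq:AI}\\
\dot x&=a(x,u^1)+b(x,u^1)u^2 .\label{eq:PAI}
\end{align}
Two AI representations are related by an affine input transformation. They have the same distribution $D=\Span{b_1,b_2}$, and their drifts $a$ agree modulo $D$. Two PAI representations are \emph{equivalent} if their inputs are related by $\bar u^1=g^1(x,u^1)$, $\bar u^2=g^2(x,u^1)+m(x,u^1)u^2$. To an input direction $\alpha^j\partial_{u^j}$ we assign
\[
Q(\alpha)=\alpha^j\alpha^k\,\partial_{u^j}\partial_{u^k}f \mod \Span{\partial_{u^1}f,\partial_{u^2}f}.
\]

\begin{lemma}\label{lem:rep}
The system \eqref{eq:sys} has an AI representation if and only if $Q=0$. If $Q\ne0$, it has at most two non-equivalent PAI representations, and for each of them the direction $\partial_{u^2}$ is a zero of $Q$.
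\end{lemma}

To find the PAI representations, one therefore straightens out each zero direction of $Q$ to $\partial_{u^2}$ and checks whether
\begin{equation}\label{eq:line}
\partial_{u^2}^2f\in\Span{\partial_{u^2}f}.
\end{equation}
Condition \eqref{eq:line} says that each curve $u^2\mapsto f(x,u^1,u^2)$ runs along a straight line. If it holds, replacing $u^2$ by a component of $f$ which depends on $u^2$ gives \eqref{eq:PAI}.

\section{FINITE ALGORITHMIC TEST}

The test of \cite{GKS20} starts with \eqref{eq:sys} and repeats the following step. If the current system is static feedback linearizable, the branch \emph{succeeds}. Otherwise there are three cases.
\begin{enumerate}
\item There is an AI representation and $D$ is involutive. Straighten out $D$ to obtain
\begin{equation}\label{eq:split}
\Sigma_1:\ \dot\xi=g(\xi,\zeta),\qquad \Sigma_2:\ \dot\zeta=\tilde g(\xi,\zeta,u),\qquad \dim\zeta=2 .
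\end{equation}
Pass to $\Sigma_1$, with state $\xi$ and input $\zeta$.
\item There is an AI representation and $D$ is not involutive. Call a nonzero vector field $b_c=\alpha^1(x)b_1+\alpha^2(x)b_2$ \emph{admissible} if
\[
\dim\overline D=3\ \text{ and }\ [a,b_c]\in\overline D,\qquad\text{or}\qquad \dim\overline D=4\ \text{ and }\ b_c\in\C{D^{(1)}}.
\]
Choose any admissible $b_c$ and prolong $\bar u^1=\alpha^2u^1-\alpha^1u^2$.
\item There is no AI representation. Choose one PAI representation from each equivalence class and prolong its input $u^1$. Each class opens a branch.
\end{enumerate}
A branch \emph{fails} if $\rank\partial_\zeta g<2$ in case 1, if the required object does not exist in case 2 or 3, or if a third prolongation would be needed. Admissibility does not depend on the AI representation, and both of its conditions on $b_c$ are linear over the functions of $x$.

\subsection{Necessity and sufficiency for systems with $d\le2$}

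\begin{theorem}[\cite{GKS20}]\label{thm:main}
Consider \eqref{eq:sys} locally at generic points, and let $q\in\{0,1,2\}$. However the free choices in the test are made, the following are equivalent.
\begin{enumerate}
\item[(a)] An endogenous dynamic feedback of dimension at most $q$ renders the system static feedback linearizable.
\item[(b)] $d\le q$.
\item[(c)] Some branch of the test succeeds after at most $q$ prolongations.
\end{enumerate}
The test has at most four branches, each of finite length. If a branch succeeds after $p$ prolongations, every linearizing output $y$ of its last system is a flat output of \eqref{eq:sys} with $d(y)\le p$.
\end{theorem}

The theorem follows from four lemmas on a single step, whose proofs are in Section~\ref{se:proofs}. A prime marks the system obtained in that step.

\begin{lemma}\label{lem:book}
(i) If $\rank\partial_\zeta g=2$ in \eqref{eq:split}, passing to $\Sigma_1$ preserves the flat outputs and their differences.

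(ii) Prolonging an input $\bar u^1$ preserves the flat outputs. Each of them satisfies $d'(y)\ge d(y)-1$, with equality if $\bar u^1$ is a function of $y_{[R-1]}$.
\end{lemma}

\begin{lemma}\label{lem:case1}
If \eqref{eq:split} is flat but not static feedback linearizable, then $\rank\partial_\zeta g=2$.
\end{lemma}

\begin{lemma}\label{lem:case2}
If $d\in\{1,2\}$ in case 2, an admissible vector field exists, and every admissible choice gives $d'=d-1$.
\end{lemma}

\begin{lemma}\label{lem:case3}
If $d\in\{1,2\}$ in case 3, there is an equivalence class of PAI representations each member of which gives $d'=d-1$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A branch contains at most two prolongations, and every other step lowers $n$ by two. Branching occurs only at a prolongation and is at most two-fold by Lemma~\ref{lem:rep}. This proves the claim on finiteness.

(c)$\Rightarrow$(b). Follow a linearizing output of the last system back along the branch. By Lemma~\ref{lem:book} it remains a flat output. Its difference starts at zero, grows by at most one per prolongation, and is otherwise unchanged. This also proves the last assertion.

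(b)$\Rightarrow$(c). While $d\in\{1,2\}$, Lemmas~\ref{lem:book}--\ref{lem:case3} show that the next step can be carried out. It either keeps $d$ and lowers $n$, or it is a prolongation which lowers $d$ by one on some branch. That branch reaches difference zero after $d$ prolongations.

(a)$\Leftrightarrow$(b). This is standard, cf.\ \cite{FLMR99}. A linearizing output $y$ of the closed loop is a flat output of \eqref{eq:sys}, and $x$ is a function of $y_{[K-1]}$ with $\#K=n+\dim z$. Hence $d(y)\le\dim z$. Conversely, given a flat output $y$, complete $F_x$ by $d(y)$ functions $z$ to an invertible transformation of $y_{[R-1]}$, and put $v=(y^1_{r_1},y^2_{r_2})$. Then $\dot z$ and $u$ are functions of $(x,z,v)$. They define an endogenous feedback whose closed loop has the linearizing output $y$.
\end{proof}

\section{EXAMPLES}

\subsection{A non-affine system}

The last example of \cite{GKS20} reads
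\[
\dot x^1=\arcsin\bigl(\tfrac{u^1+u^2}{x^2}\bigr)-x^4,\qquad \dot x^2=x^4,\qquad \dot x^3=u^1,\qquad \dot x^4=u^2 .
\]
Here $Q$ is a nonzero multiple of $(\alpha^1+\alpha^2)^2$, and case 3 prolongs $w=u^1+u^2$. The new distribution $D=\Span{\partial_w,\partial_{x^4}-\partial_{x^3}}$ is involutive. With $y=(x^1+x^2,\,x^3+x^4)$, case 1 leaves
\[
\dot y^1=\arcsin(w/x^2),\qquad \dot y^2=w,\qquad \dot x^2=x^4,
\]
with input $(w,x^4)$. Case 3 prolongs $w$ again, after which $(y,\dot y)$ are state coordinates. There is only one branch, so $d=2$. For the original system we have $R=(3,3)$, and the input provided by Lemma~\ref{lem:count} below is $y^1_1=\arcsin(w/x^2)$. The test does not prolong this input but $w=x^2\sin y^1_1$, which by Lemma~\ref{lem:book} is just as good.

\subsection{A chained system}

For $\dot x=(u^1,\,x^3u^1,\,x^4u^1,\,u^2)$, the flat output $y=(x^1,x^2)$ has $R=(3,3)$. The common kernel of the differentials of $y_{[R-3]}=(x^1,x^2)$ is $W=\Span{\partial_{x^3},\partial_{x^4}}=\Span{b_2,[b_1,b_2]}$. We have $\dim\overline D=4$, and the involutivity of $W$ makes $b_2$ admissible, so case 2 prolongs $u^1$. The proof of Lemma~\ref{lem:case2} uses the same distribution $W$ in general.

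\section{CONCLUSIONS}

The correctness of the test of \cite{GKS20} at generic points follows from a count of derivatives and from differentiating the system equations with respect to a flat output. The bound $d\le2$ enters only through Lemma~\ref{lem:count} and through the two dimension estimates in the proof of Lemma~\ref{lem:case2}. We make no claim about singular points or about extending the test to $d\ge3$.

\section{PROOFS}\label{se:proofs}

\subsection*{Proof of Lemma \ref{lem:rep}}

By the chain rule, the value of $Q$ on a given input vector does not depend on the input coordinates. In AI form, $Q=0$. Conversely, take two components of $f$ as the inputs. The second $u$-derivatives of $f$ vanish in these two components, so they lie in $\Span{\partial_{u^1}f,\partial_{u^2}f}$ only if they are zero. Thus $Q=0$ makes $f$ affine in these inputs.

If $Q\neq0$, one of its components is a nonzero quadratic form in two variables, so $Q$ has at most two zero directions. In \eqref{eq:PAI}, $\partial_{u^2}$ is one of them. If two PAI representations share this direction, then $\bar u^1=g^1(x,u^1)$. For fixed $(x,u^1)$, the inputs $u^2$ and $\bar u^2$ are then affine parameters of the same line, so the representations are equivalent.\qed

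\subsection*{Proof of Lemma \ref{lem:book}}

In both situations, the state, the input and the input derivatives of either system are functions of those of the other, and the time derivative is the same. Hence the flat outputs are the same. In (i), the state and the input of $\Sigma_1$ together make up $x$, so $R'=R-1$, while $n'=n-2$. In (ii), the new state is $(x,\bar u^1)$. So $n'=n+1$ and $r_j'\ge r_j$, with $R'=R$ if $\bar u^1$ is a function of $y_{[R-1]}$.\qed

\medskip
The remaining proofs rest on the next two lemmas.

\begin{lemma}\label{lem:count}
Let $n\ge3$, and let $y$ be a flat output whose difference $d=d(y)$ is $1$ or $2$, numbered so that $r_1\ge r_2$. Then $r_1\ge d+1$, the entries of $y_{[R-d-1]}$ are functions of $x$, and $y^1_{r_1-d}$ is a function of $(x,u)$ which depends on $u$.
\end{lemma}

\begin{proof}
From $r_1+r_2=n+d\ge2d+1$ we get $r_1\ge d+1$. Give a function order $0$ if it depends on $x$ only, and order $k+1$ if $u_k$ is the highest input derivative on which it depends. Time differentiation raises a positive order by exactly one, and order $0$ by at most one. Hence, if $s_j$ is the order of $y^j_{r_j-1}$, then
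\[
y^j_{r_j-1-k}\ \text{ has order }\ \max(s_j-k,0),\qquad 0\le k\le r_j-1 .
\]
It therefore suffices to show that $s_1=s_2=d$.

\emph{The two orders agree.} If one of them, $s_j$, were larger than the other, $y^j_{r_j-1}$ would be the only entry of $y_{[R-1]}$ depending on $u_{s_j-1}$. Since $F_x$ depends on this entry, $x=F_x(y_{[R-1]})$ would depend on $u_{s_j-1}$, which is absurd. Write $s=s_1=s_2$.

\emph{We have $s\le d$.} Otherwise the $d+1$ functions $y^1_{r_1-1},\ldots,y^1_{r_1-1-d}$ have distinct positive orders. Together with $x$, they would be $n+d+1$ independent functions of the $n+d$ variables $y_{[R-1]}$.

\emph{We have $s\ge d$.} If $s=0$, the $n+d$ independent entries of $y_{[R-1]}$ are functions of $x$, which is impossible. If $s=1$ and $d=2$, the $n$ independent entries of $y_{[R-2]}$ are functions of $x$, and hence state coordinates. Then $x$ is a function of $y_{[R-2]}$, contrary to the definition of $R$.
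\end{proof}

\begin{lemma}\label{lem:ruled}
Let $y$ be a flat output. Let a tuple of functions $\xi$ and scalar functions $p,w$, all independent, satisfy $\dot\xi=g(\xi,p,w)$. Suppose that $y^j_k$ is the highest derivative of $y^j$ on which $\xi$ depends, and that $p$ does not depend on $y^j_{k+1}$. Then, with $\lambda=\partial_{y^j_{k+1}}w$,
\[
0\ne\partial_{y^j_k}\xi=\lambda\,\partial_wg,\qquad \partial_w^2g\in\Span{\partial_wg}.
\]
\end{lemma}

\begin{proof}
The left-hand side of $\dot\xi=g(\xi,p,w)$ is affine in $y^j_{k+1}$ with coefficient $\partial_{y^j_k}\xi$. On the right, this variable enters through $w$ only. Differentiating once gives the first relation, so $\lambda\ne0$. Differentiating again gives $0=\lambda^2\partial_w^2g+(\partial_{y^j_{k+1}}\lambda)\,\partial_wg$.
\end{proof}

The variable $p$ may be absent, and then suitable $j,k$ exist for every nonempty $\xi$. In particular, a flat system has no autonomous subsystem $\dot\xi=g(\xi)$.

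\subsection*{Proof of Lemma \ref{lem:case1}}

The system is not static feedback linearizable, so $N=\dim\xi\ge1$. Suppose that $\rank\partial_\zeta g\le1$. Then $\zeta$ can be replaced by state coordinates $(w,\eta)$ such that $\dot\xi=g(\xi,w)$. By Lemma~\ref{lem:ruled}, $\partial_wg$ is nonzero and its direction does not depend on $w$. Straighten out this direction to $\partial_{\xi^N}$ by a transformation of $\xi$. Now $w$ occurs in the last equation and in no other. The first $N-1$ equations form a system of the same kind, with $\xi^N$ in the role of $w$. Repeating the argument, we arrive at
\[
\dot\xi^i=g^i(\xi^1,\ldots,\xi^{i+1}),\qquad \partial_{\xi^{i+1}}g^i\ne0,\qquad i=1,\ldots,N,
\]
where $\xi^{N+1}=w$. So $\xi^1$, its first $N$ time derivatives and $\eta$ are state coordinates of \eqref{eq:split}. Thus $(\xi^1,\eta)$ is a linearizing output, a contradiction.\qed

\subsection*{Proof of Lemma \ref{lem:case3}}

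We begin with a construction which applies to every system with $d\in\{1,2\}$. Such a system has $n\ge3$. Take a minimal flat output $y$, numbered as in Lemma~\ref{lem:count}, and introduce the input
\[
\hat u^1=y^1_{r_1-d}
\]
together with a complementary input $\hat u^2$. Every function of $(x,\hat u^1)$ is a function of $y_{[R-1]}$. By Lemma~\ref{lem:book}(ii), no prolongation gives $d'<d-1$, and
\begin{equation}\label{eq:good}
\text{prolonging any input of the form }\bar u^1=\phi(x,\hat u^1)\text{ gives }d'=d-1 .
\end{equation}
Since $\hat u^1$ does not depend on $y^1_{r_1}$, Lemma~\ref{lem:ruled} applies to $(\xi,p,w)=(x,\hat u^1,\hat u^2)$ and $y^j_k=y^1_{r_1-1}$. With $f$ written in the new inputs, it yields
\begin{equation}\label{eq:top}
\partial_{y^1_{r_1-1}}x=\lambda\,\partial_{\hat u^2}f\quad\text{with }\lambda\ne0,\qquad \partial^2_{\hat u^2}f\in\Span{\partial_{\hat u^2}f}.
\end{equation}

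The second relation is \eqref{eq:line}, so there is a PAI representation whose first input is $\hat u^1$. The first input of every equivalent representation is covered by \eqref{eq:good}.\qed

\subsection*{Proof of Lemma \ref{lem:case2}}

Let $y$ and $\hat u^1$ be as above. By Lemma~\ref{lem:count}, $\hat u^1$ is the time derivative of a function of $x$, so it is affine in $u$. Choosing $\hat u^2$ affine as well, we obtain an AI representation, which we write as $\dot x=a+b_1\hat u^1+b_2\hat u^2$. By \eqref{eq:top},
\begin{equation}\label{eq:b2}
\partial_{y^1_{r_1-1}}h=\lambda\,\Lie_{b_2}h\qquad\text{for every function }h(x).
\end{equation}

\emph{The dimension of $\overline D$ is $3$ or $4$.} The entries of $y_{[R-d-2]}$ and their first time derivatives are functions of $x$, so these entries are first integrals of $b_1$ and $b_2$. By \eqref{eq:number} there are at least $n-d-2$ of them. Hence $\dim\overline D\le d+2\le4$.

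\emph{The vector field $b_2$ is admissible.} The entries of $y_{[R-3]}$ are functions of $x$. The common kernel $W$ of their differentials is an involutive distribution on the state space, and $\dim W\le4-d$ by \eqref{eq:number}. Let $h$ be one of these entries. Then \eqref{eq:b2} gives $\Lie_{b_2}h=0$, so
\[
\dot h=\Lie_ah+\hat u^1\,\Lie_{b_1}h .
\]
The left-hand side is an entry of $y_{[R-2]}$ and does not depend on $y^1_{r_1-1}$. If $d=1$, it is a function of $x$, so $\Lie_{b_1}h=0$. If $d=2$, then $\hat u^1=y^1_{r_1-2}$ does not depend on $y^1_{r_1-1}$. In either case, applying $\partial_{y^1_{r_1-1}}$ and using \eqref{eq:b2} gives
\[
0=\Lie_{b_2}\Lie_ah+\hat u^1\,\Lie_{b_2}\Lie_{b_1}h .
\]
As $x$ and $\hat u^1$ are independent, both terms vanish. Together with $\Lie_{b_2}h=0$, this shows that
\[
b_2,\ [a,b_2],\ [b_1,b_2]\in W,\qquad\text{and also }b_1\in W\text{ if }d=1 .
\]
The vector fields $b_1,b_2,[b_1,b_2]$ are independent. The bound on $\dim W$ therefore forces $W=D^{(1)}$ if $d=1$, and $W=\Span{b_2,[b_1,b_2]}$ if $d=2$. So $W\subset D^{(1)}$. Since $W$ is involutive, we conclude that $[a,b_2]$ and $[b_2,[b_1,b_2]]$ both lie in $D^{(1)}$. Thus $[a,b_2]\in\overline D$ and $b_2\in\C{D^{(1)}}$, and $b_2$ is admissible in both subcases.

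\emph{Every admissible $b_c$ gives $d'=d-1$.} The input $\bar u^1$ prolonged by the test is constant along the input direction which moves $\dot x$ along $b_c$. If $b_c$ is collinear with $b_2$, this direction is $\partial_{\hat u^2}$, and \eqref{eq:good} applies.

Otherwise, by linearity, every nonzero vector field in $D$ is admissible. If $\dim\overline D=4$, this says that $b_1,b_2\in\C{D^{(1)}}$, which makes the three-dimensional distribution $D^{(1)}$ involutive, a contradiction. So $\dim\overline D=3$ and $[a,D]\subset\overline D$. For a first integral $h$ of $D$ and any $b\in D$, we then have $\dot h=\Lie_ah$ and
\[
\Lie_b\Lie_ah=\Lie_a\Lie_bh-\Lie_{[a,b]}h=0 .
\]
Hence $n-3$ independent first integrals of $D$ form an autonomous subsystem, and flatness forces $n=3$.

For $n=3$, write the system in the inputs of the test as $\dot x=\bar a+\bar b_1\bar u^1+\bar b_2\bar u^2$. Choose coordinates with $\bar b_2=\partial_{x^3}$ and put $\tilde y=(x^1,x^2)$. The columns of the Jacobian of $\dot{\tilde y}$ with respect to $(\bar u^1,x^3)$ consist of the first two components of $\bar b_1$ and of $[\bar b_2,\bar a]+\bar u^1[\bar b_2,\bar b_1]$. Its determinant is affine in $\bar u^1$, with nonzero slope because $\bar b_1,\bar b_2,[\bar b_2,\bar b_1]$ are independent. At generic points, $(\tilde y,\dot{\tilde y})$ are therefore state coordinates of the prolonged system, so $d'=0$. Since $d'\ge d-1\ge0$, we again have $d'=d-1$.\qed

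\medskip
This completes the proof of Theorem~\ref{thm:main}. The auxiliary theorem on which the original proof is based is now a by-product.

\begin{theorem}[\cite{GKS20,GKS21}]\label{thm:prol}
Locally at generic points, a system \eqref{eq:sys} with $d\le2$ becomes static feedback linearizable when one suitably transformed input is prolonged $d$ times. For an AI system, the input transformation can be chosen affine.
\end{theorem}

\begin{proof}
For $d=0$ there is nothing to show. Otherwise prolong $\hat u^1=y^1_{r_1-d}$, which is affine in $u$ for an AI system. The $d$ new states $y^1_{r_1-d},\ldots,y^1_{r_1-1}$ are entries of $y_{[R-1]}$. So $R$ is unchanged while $n$ grows by $d$, and the difference of $y$ drops to zero.
\end{proof}

\end{document}
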